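# On Monotone Multiset Selection with Polymatroid Constraints: A Square-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how to select a multiset of $n$ items that maximizes a monotone function under a polymatroid constraint of rank $k$. The objective need not have diminishing returns. We assume only that its submodularity ratio is at least $\alpha$ and its DR-submodularity ratio is at least $\beta$, where $0<\beta\le\alpha\le1$. Earlier methods guarantee at most a $\beta$ fraction of the optimum. We show that the best fraction achievable with polynomially many oracle queries is $\Theta(\sqrt{\alpha\beta})$.

More precisely, let $\lambda\in(0,\alpha]$ solve $(\alpha-\lambda)e^{\lambda/\alpha}=\alpha-\beta$. Then the optimal approximation factor lies between $1/\lambda+1/2$ and $1/\lambda+1$. A deterministic algorithm that knows neither ratio approaches the upper bound with $O(n\log^2 k)$ queries for any fixed accuracy. The lower bound holds for all randomized algorithms that make subexponentially many queries. For separable objectives, the approximation threshold is exactly $\lambda$, with $\alpha=1$. For budget allocation, we also prove the corresponding NP-hardness result.

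## Introduction

In multiset selection, each item may be chosen several times, and the goal is to maximize a monotone function $f$ of the multiplicities. A standard example is budget allocation, in which the multiplicity of a marketing channel is the amount spent on it (Alon, Gamzu, and Tennenholtz 2012). Over multisets, submodularity says only that *different* items do not reinforce each other. Copies of the same item may still do so. The stronger property that excludes this as well is called DR-submodularity.

Under a single size constraint, the distinction does not affect approximability: the ratio $1-1/e$ can be reached with either property (Soma et al. 2014). Qian et al. (2018) measured the two properties by a submodularity ratio $\alpha$ and a DR-submodularity ratio $\beta\le\alpha$. They proved the guarantee $\max\{1-e^{-\beta},(\alpha/2)(1-e^{-\alpha})\}$, which stays bounded away from zero as $\beta\to0$. Kuhnle et al. (2018) gave fast threshold algorithms for non-submodular objectives under the same constraint.

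Many allocation problems have more than one limit. Channels may have nested budgets, or they may draw on overlapping supplies. Polymatroid constraints cover these cases, and play for multisets the role that matroids play for subsets. Soma and Yoshida (2016) obtained the ratio $1-1/e-\epsilon$ under a polymatroid constraint, but only for DR-submodular objectives.

Beyond that case, the guarantees we know of use $\beta$ alone. Treating each copy as a separate element gives a matroid problem, on which the greedy algorithm achieves $\beta/(1+\beta)$ (Nong et al. 2019). Continuous methods achieve $1-e^{-\beta}$ for fractional versions of the problem (Zhang, Qian, and Tang 2018; Gong et al. 2019). These bounds are all at most $\beta$, and no bound in terms of $\beta$ alone can exceed $1-e^{-\beta}$ (Harshaw et al. 2019). This leaves open whether submodularity without diminishing returns is of any use under polymatroid constraints.

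We show that it is, and that the approximability is governed by the geometric mean of the two ratios. Let $\lambda=\lambda(\alpha,\beta)$ be as in the abstract. It satisfies $\sqrt{\alpha\beta}\le\lambda\le\sqrt{2\alpha\beta}$. Our results, all for monotone objectives with $0<\beta\le\alpha\le1$ unless noted otherwise, are the following.

- A deterministic algorithm, BTG, achieves a ratio arbitrarily close to $\lambda/(1+\lambda)$ with nearly linearly many queries (**Theorem 1**).
- No algorithm with subexponentially many queries achieves a ratio above $1-e^{-\lambda}$ (**Theorem 2**). The reciprocals of the two bounds differ by less than $1/2$ for all $\alpha$ and $\beta$. For submodular objectives, the optimal ratio is therefore $(1+o(1))\sqrt{2\beta}$ as $\beta\to0$.
- For separable objectives, the threshold is exactly $\lambda(1,\beta)$ (**Theorem 3**). The case $\beta=1$ is classical concave resource allocation (Federgruen and Groenevelt 1986).
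- For budget allocation with a shared supply, exceeding $1-e^{-\lambda(1,\beta)}$ is NP-hard. For S-shaped response curves of integer degree $d$, with no assumption on $\beta$, the best polynomial-time factor lies between $d+1/2$ and $d+1$ unless P $=$ NP (**Theorem 4**).

For example, for a submodular objective with $\beta=0.01$, the earlier guarantees are below $0.01$, whereas the optimal ratio lies between $0.119$ and $0.127$. We do not close the remaining gap for general objectives. At $\alpha=\beta=1$, the hardness bound is the true one, so BTG is not exactly optimal there.

The closest earlier analysis is that of Cardinal and Dumeunier (2008), who studied set cover with the same separable objective on every part. The quantity $\sum_j\phi(j)/j$ in their greedy bound is the discrete form of the integral in our Lemma 5, and our NP-hardness proof starts from the same set systems as theirs. Bonchiş and Istrate (2014) studied the entropy objective over polymatroids. Our oracle lower bound uses the hidden-set method of Nemhauser and Wolsey (1978), which Harshaw et al. (2019) adapted to non-submodular set functions. Here one set is hidden in the objective and in the constraint at once.

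We first define the problem and describe the algorithm. We then prove the two bounds and apply them.

## Preliminaries

**The General Problem.** Let $V=\{1,\dots,n\}$. A multiset is a vector $\boldsymbol x\in\mathbb Z_+^V$. We write $\boldsymbol x(S)=\sum_{i\in S}x_i$ and $|\boldsymbol x|=\boldsymbol x(V)$. The $i$-th unit vector is $\boldsymbol\chi_i$, the indicator vector of $S$ is $\mathbf 1_S$, the coordinate-wise maximum is $\vee$, and $(u)_+=\max\{u,0\}$. All objectives are monotone with $f(\mathbf 0)=0$. We put $\Delta_if(\boldsymbol x)=f(\boldsymbol x+\boldsymbol\chi_i)-f(\boldsymbol x)$.

**Definition 1** (The Two Ratios (Qian et al. 2018))**.** *The DR-submodularity ratio $\beta_f$ is the largest $a\in[0,1]$ such that*
$$\Delta_if(\boldsymbol x)\ge a\,\Delta_if(\boldsymbol y)$$
*for all $i$ and all $\boldsymbol x\le\boldsymbol y$. The submodularity ratio $\alpha_f$ is defined in the same way, using only pairs with $x_i=y_i$.*

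Thus $\beta_f\le\alpha_f$. Submodularity is the case $\alpha_f=1$, and DR-submodularity is the case $\beta_f=1$. For $0<\beta\le\alpha\le1$, let $\mathcal F(\alpha,\beta)$ be the class of objectives with $\alpha_f\ge\alpha$ and $\beta_f\ge\beta$. An objective given only on a box $\boldsymbol x\le\boldsymbol c$ is extended by ignoring copies beyond the capacities. This preserves the defining inequalities.

**Definition 2** (The General Problem)**.** *Let $\rho:2^V\to\mathbb Z_+$ be monotone and submodular, with $\rho(\emptyset)=0$ and $k=\rho(V)\ge1$. The task is to maximize $f$ over*
$$P=\{\boldsymbol x\in\mathbb Z_+^V:\ \boldsymbol x(S)\le\rho(S)\text{ for all }S\subseteq V\}.$$

A size constraint with capacities is the case $\rho(S)=\min\{k,\boldsymbol c(S)\}$. Let $\boldsymbol x^*$ be an optimal solution and $OPT=f(\boldsymbol x^*)$. An algorithm has *ratio* $a$, or *factor* $1/a$, if its expected value is at least $a\cdot OPT$ on every instance. Our algorithm is given $k$, and uses value queries to $f$ and membership queries to $P$. Our lower bound also allows rank queries to $\rho$.

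**Budget Allocation with a Shared Supply.** In the model of Alon, Gamzu, and Tennenholtz (2012), channel $i$ reaches a set $T_i\subseteq T$ of customers. The $l$-th unit spent on it activates each of them independently with probability $p_i^{(l)}$. Its *response curve* is $\phi_i(j)=1-\prod_{l\le j}(1-p_i^{(l)})$, which can be any nondecreasing sequence in $[0,1]$ with $\phi_i(0)=0$. The expected number of active customers is
$$f(\boldsymbol x)=\sum_{v\in T}\Big(1-\prod_{i:\,v\in T_i}(1-\phi_i(x_i))\Big).\tag{1}$$

**Definition 3** (Budget Allocation with a Shared Supply)**.** *Each channel $i$ has a set $E_i$ of slots and capacity $|E_i|$. Every unit spent on $i$ occupies one slot of $E_i$, and no slot can be used twice. The task is to maximize Eq. (1).*

By Hall's theorem, this is Definition 2 with $\rho(S)=|\bigcup_{i\in S}E_i|$. Membership can be tested by bipartite matching.

## The Proposed Approach

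The Block Threshold Greedy algorithm (BTG) lowers a threshold $\theta$ geometrically. At each threshold it visits every item once, and adds a block of copies whose average gain is at least $\theta$.

Its components are known. Choosing blocks by average gain is due to Alon, Gamzu, and Tennenholtz (2012). Decreasing thresholds were introduced by Badanidiyuru and Vondrák (2014) and carried to multisets by Soma and Yoshida (2016). The bisection is the pivot search of Kuhnle et al. (2018). We combine them so that each visit certifies two facts at once: the next single copy has a small gain, and every longer feasible block has a small average gain.

Fix $\epsilon\in(0,1/2]$, and let $G=\{\lfloor(1+\epsilon)^a\rfloor:a\in\mathbb Z_+\}$. For every integer $j\ge1$, the set $G$ meets the interval $[j,(1+\epsilon)j]$. Let $L_i(\boldsymbol x)=\max\{j:\boldsymbol x+j\boldsymbol\chi_i\in P\}$.

**Definition 4** (Block Step)**.** *Given $\boldsymbol x\in P$, an item $i$ and a threshold $\theta$, put $L=L_i(\boldsymbol x)$. Call $j\in\{0,\dots,L\}$ good if $f(\boldsymbol x+j\boldsymbol\chi_i)-f(\boldsymbol x)\ge\theta j$. Let $j_0$ be the largest good number among the candidates $\{0,L\}\cup(G\cap[0,L])$. If $j_0=L$, the step returns $L$. Otherwise, it bisects $[j_0,L]$, keeping a good left end and a right end that is not good. It returns a good $j\ge j_0$ such that $j+1$ is not good.*

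**Algorithm 1** BTG Algorithm

**Input**: a monotone objective $f$, a polymatroid $P$ and its rank $k$
**Parameter**: $\epsilon\in(0,1/2]$
**Output**: a multiset in $P$
**Process**:

1. Let $\boldsymbol b$ be the best of the vectors $L_i(\mathbf 0)\boldsymbol\chi_i$, $i\in V$.
2. Let $\theta_s=f(\boldsymbol b)(1+\epsilon)^{-s}$, $R=\lceil\log_{1+\epsilon}(k/\epsilon)\rceil$ and $\boldsymbol x=\mathbf 0$.
3. For each round $s=0,\dots,R$, and within it for $i=1,\dots,n$: obtain $j$ from the block step for $(\boldsymbol x,i,\theta_s)$, and set $\boldsymbol x=\boldsymbol x+j\boldsymbol\chi_i$.
4. Return the better of $\boldsymbol x$ and $\boldsymbol b$.

A block step finds $L$ by binary search and uses $O(\epsilon^{-1}\log 2k)$ queries in all. Hence BTG makes $O(n\epsilon^{-2}\log^2(k/\epsilon))$ queries.

## Theoretical Analysis

We first introduce the quantity $\lambda$. We then prove the guarantee and the lower bound, and finally treat separable objectives and budget allocation.

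### Combining the Two Ratios

**Definition 5** (Combined Ratio)**.** *Let $\gamma=\beta/\alpha$. Let $r\in(0,1]$ be the unique solution of $\int_0^r ue^u\,du=\gamma$, and put $\kappa=e^{-r}$. The combined ratio is $\lambda=\lambda(\alpha,\beta)=\alpha r$.*

Evaluating the integral gives
$$(1-\gamma)\kappa=1-r,\tag{2}$$
which is the equation in the abstract. Moreover, $\gamma/r^2=\int_0^1ue^{ru}du$ lies in $[1/2,1]$ and tends to $1/2$ as $r\to0$. Hence
$$\sqrt{\alpha\beta}\le\lambda\le\sqrt{2\alpha\beta},$$
and $\lambda\sim\sqrt{2\alpha\beta}$ as $\beta/\alpha\to0$.

The square root has a simple source. Suppose that an optimal block has $X$ copies and total gain $g$, and that its best copy has gain $M$. If $M$ is large, single copies are worth taking, since each gains at least $\beta M$. If $M$ is small, the block keeps much of its value after some of its copies are crowded out. The next lemma shows that the two effects together give a bound that does not depend on $M$.

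**Lemma 1.** *Let $X>0$, $M\ge0$ and $0\le g\le MX$. The function*
$$h(u)=\max\Big\{\beta M,\ \alpha\Big(M-\frac{MX-g}{u}\Big)\Big\}\tag{3}$$
*is nondecreasing on $(0,X]$, and $\int_0^Xh(u)\,du\ge\lambda g$.*

*Proof.* Monotonicity follows from $MX\ge g$. Using the first term of the maximum on $(0,\kappa X]$ and the second on $(\kappa X,X]$, we get
$$\begin{aligned}\int_0^Xh&\ge\beta M\kappa X+\alpha M(1-\kappa)X-\alpha r(MX-g)\\&=\lambda g+\alpha MX\big(1-r-(1-\gamma)\kappa\big).\end{aligned}$$
The last term vanishes by Eq. (2). □

### Approximation Guarantee

Let $\boldsymbol x^s$ be the vector after round $s$, let $\hat{\boldsymbol x}=\boldsymbol x^R$, and let $ALG=\max\{f(\hat{\boldsymbol x}),\theta_0\}$ be the value returned. For an integer $t\ge1$, call the pair $(i,t)$ *open after round $s$* if
$$\boldsymbol x^s+t\boldsymbol\chi_i\in P\quad\text{and}\quad x^s_i+t\le x_i^*.$$

Lemma 2 is the standard exchange property (Edmonds 1970). It says that each selected copy crowds out at most one optimal copy. Lemma 3 states the two certificates of a block step. Lemma 4 combines them over all thresholds, extending the charging argument for matroids (Fisher, Nemhauser, and Wolsey 1978) to blocks that are only partly available.

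**Lemma 2.** *For every $\boldsymbol x\in P$, there is $\boldsymbol t\in\mathbb Z_+^V$ with $\boldsymbol x+\boldsymbol t\in P$, $\boldsymbol x+\boldsymbol t\le\boldsymbol x\vee\boldsymbol x^*$ and $|\boldsymbol x^*|-|\boldsymbol t|\le|\boldsymbol x|$.*

*Proof.* Let $\boldsymbol y$ be maximal in $P$ subject to $\boldsymbol x\le\boldsymbol y\le\boldsymbol x\vee\boldsymbol x^*$. Every $i$ with $y_i<x_i^*$ lies in a set $S$ with $\boldsymbol y(S)=\rho(S)$. By submodularity, the union $U$ of these sets satisfies $\boldsymbol y(U)=\rho(U)\ge\boldsymbol x^*(U)$. Outside $U$, we have $y_i\ge x_i^*$. Hence $|\boldsymbol y|\ge|\boldsymbol x^*|$, and $\boldsymbol t=\boldsymbol y-\boldsymbol x$ has the required properties. □

**Lemma 3.** *Suppose that $t\ge1$ and $\boldsymbol x^s+t\boldsymbol\chi_i\in P$. Let $\ell=x_i^s+t$, and let $\boldsymbol w$ be the vector just before item $i$ is visited in round $s$. Then*
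$$\Delta_if(\boldsymbol w\vee x_i^s\boldsymbol\chi_i)\le\theta_s,\tag{4}$$
$$f(\boldsymbol w\vee\ell\boldsymbol\chi_i)-f(\boldsymbol w)\le(1+\epsilon)\theta_s(\ell-w_i).\tag{5}$$

*Proof.* The step returned $j=x_i^s-w_i$. Since $\boldsymbol w\vee\ell\boldsymbol\chi_i\le\boldsymbol x^s+t\boldsymbol\chi_i\in P$, we have $j<\ell-w_i\le L_i(\boldsymbol w)$. Thus $j$ is good and $j+1$ is not, which gives Eq. (4).

The smallest candidate $j'\ge\ell-w_i$ is at most $(1+\epsilon)(\ell-w_i)$. It exceeds $j_0$, so it is not good. By monotonicity, the left side of Eq. (5) is at most the gain of $j'$ copies, which is less than $\theta_sj'$. □

**Lemma 4.** *For each $i$, let $h_i:(0,x_i^*]\to[0,\theta_0]$ be piecewise continuous. Suppose that whenever $(i,t)$ is open after round $s$, we have $h_i\le(1+\epsilon)\theta_s$ on some subinterval of $(0,x_i^*]$ of length $t$. Then*
$$\sum_i\int_0^{x_i^*}h_i(u)\,du\le(1+5\epsilon)\,ALG.$$

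*Proof.* Let $N(\tau)$ be the sum over $i$ of the measure of $\{u:h_i(u)>\tau\}$. The left side equals $\int_0^{\theta_0}N(\tau)\,d\tau$, and $N(\tau)\le k$ for all $\tau$.

Fix $s\ge1$, and apply Lemma 2 to $\boldsymbol x^s$. Every pair $(i,t_i)$ with $t_i\ge1$ is open. Hence, for $\tau\ge(1+\epsilon)\theta_s=\theta_{s-1}$,
$$N(\tau)\le\sum_i(x_i^*-t_i)\le|\boldsymbol x^s|.$$
It follows that
$$\begin{aligned}\int_0^{\theta_0}N&\le k\theta_{R-1}+\sum_{s=2}^R(\theta_{s-2}-\theta_{s-1})|\boldsymbol x^s|\\&\le\epsilon(1+\epsilon)\theta_0+(1+\epsilon)^2\sum_{s=0}^R(\theta_s-\theta_{s+1})|\boldsymbol x^s|,\end{aligned}$$
where we used $k\theta_R\le\epsilon\theta_0$.

Every block added in round $s$ gains at least $\theta_s$ per copy. With $\boldsymbol x^{-1}=\mathbf 0$, summation by parts gives
$$f(\hat{\boldsymbol x})\ge\sum_{s=0}^R\theta_s\big(|\boldsymbol x^s|-|\boldsymbol x^{s-1}|\big)\ge\sum_{s=0}^R(\theta_s-\theta_{s+1})|\boldsymbol x^s|.$$
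The integral is therefore at most $(1+\epsilon)(1+2\epsilon)ALG\le(1+5\epsilon)ALG$. □

**Theorem 1.** *For the problem in Definition 2 with $f\in\mathcal F(\alpha,\beta)$, BTG makes $O(n\epsilon^{-2}\log^2(k/\epsilon))$ queries and returns a feasible multiset whose value satisfies*
$$OPT\le\Big(1+\frac{1+5\epsilon}{\lambda(\alpha,\beta)}\Big)\,ALG.$$

*Proof.* Let $\boldsymbol y^0=\hat{\boldsymbol x}$, $\boldsymbol y^i=\boldsymbol y^{i-1}\vee x_i^*\boldsymbol\chi_i$ and $g_i=f(\boldsymbol y^i)-f(\boldsymbol y^{i-1})$. By monotonicity,
$$\sum_ig_i=f(\hat{\boldsymbol x}\vee\boldsymbol x^*)-f(\hat{\boldsymbol x})\ge OPT-ALG.\tag{6}$$
We construct functions $h_i$ that satisfy the hypotheses of Lemma 4 and have $\int h_i\ge\lambda g_i$. If $x_i^*\le\hat x_i$, then $g_i=0$, and we take $h_i=0$.

Otherwise, let $X=x_i^*$. For integers $\hat x_i\le u<X$, put $\sigma_u=\Delta_if(\boldsymbol y^{i-1}\vee u\boldsymbol\chi_i)$, and let $M=\max_u\sigma_u$. Then $g_i=\sum_u\sigma_u\le MX$. Let $h_i$ be the function in Eq. (3) with $g=g_i$. By Lemma 1, $\int_0^Xh_i\ge\lambda g_i$.

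Consider any $\boldsymbol w\le\hat{\boldsymbol x}$. It lies below every vector $\boldsymbol y^{i-1}\vee u\boldsymbol\chi_i$, so the DR-submodularity ratio gives
$$\Delta_if(\boldsymbol w)\ge\beta M.\tag{7}$$
For $\hat x_i\le u<X$, the vectors $\boldsymbol w\vee u\boldsymbol\chi_i\le\boldsymbol y^{i-1}\vee u\boldsymbol\chi_i$ both have $i$-th entry $u$. The submodularity ratio therefore gives $\Delta_if(\boldsymbol w\vee u\boldsymbol\chi_i)\ge\alpha\sigma_u$. Hence, for every integer $\ell$ with $w_i<\ell\le X$,
$$f(\boldsymbol w\vee\ell\boldsymbol\chi_i)-f(\boldsymbol w)\ge\alpha\sum_{\hat x_i\le u<\ell}\sigma_u\ge\alpha\big(g_i-M(X-\ell)\big).$$
Since $M\ell\ge M(\ell-w_i)$, this implies
$$\frac{f(\boldsymbol w\vee\ell\boldsymbol\chi_i)-f(\boldsymbol w)}{\ell-w_i}\ge\alpha\Big(M-\frac{MX-g_i}{\ell-w_i}\Big).\tag{8}$$

Take $\boldsymbol w=\mathbf 0$ and $\ell=X$ in Eqs. (7) and (8). Since $X\boldsymbol\chi_i\in P$, we get $h_i\le h_i(X)\le f(X\boldsymbol\chi_i)\le\theta_0$.

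Now suppose that $(i,t)$ is open after round $s$, and take $\boldsymbol w$ and $\ell$ from Lemma 3. Eq. (7), applied to $\boldsymbol w\vee x_i^s\boldsymbol\chi_i\le\hat{\boldsymbol x}$, and Eq. (4) give $\beta M\le\theta_s$. Together with Eqs. (5) and (8), this gives $h_i(\ell-w_i)\le(1+\epsilon)\theta_s$. As $t\le\ell-w_i$ and $h_i$ is nondecreasing, the same bound holds on $(0,t]$.

Lemma 4 and Eq. (6) now yield $\lambda(OPT-ALG)\le(1+5\epsilon)ALG$. □

**Remark 1.** *On an intersection of $p$ polymatroids, each of rank at most $k$, BTG has factor $1+p(1+5\epsilon)/\lambda$. Apply Lemma 2 to each polymatroid and take the coordinate-wise minimum of the vectors $\boldsymbol t$. The proof of Lemma 4 then gives $N(\tau)\le p|\boldsymbol x^s|$, and the rest is unchanged.*

### Hardness of Approximation

In our hard instances, $m$ hidden items can each be selected $c$ times. For any set $S$ that an algorithm can find, the rank is at most about $cm(1-e^{-|S|/m})$, so most of its blocks must be incomplete. Lemma 5 measures the resulting loss, and Lemma 6 hides the optimal items.

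Call $\varphi$ a *profile* if it is convex, nondecreasing and Lipschitz on $[0,1]$, with $\varphi(0)=0$ and $\varphi(u)=1$ for all $u\ge1$. Put
$$I(\varphi)=\int_0^1\frac{\varphi(u)}{u}\,du.$$
The *level sets* of $\boldsymbol x$ are the sets $\{i:x_i>\tau\}$ with $\tau\ge0$. At most $n$ of them are nonempty.

**Lemma 5.** *Let $\varphi$ be a profile with Lipschitz constant $\Lambda$, and let $c,m,\eta>0$. If $\boldsymbol x(S)\le cm(1-e^{-|S|/m}+\eta)$ for every level set $S$ of $\boldsymbol x$, then*
$$\sum_i\varphi(x_i/c)\le m\big(I(\varphi)+\Lambda\eta\big).$$

*Proof.* For $\tau\in[0,1)$, let $S=\{i:x_i>\tau c\}$. With the convention $0\ln0=0$,
$$\sup_{a\ge0}\,(1-e^{-a}-\tau a)=1-\tau+\tau\ln\tau=\int_0^1\frac{(u-\tau)_+}{u}\,du.$$
Therefore
$$\sum_i(x_i/c-\tau)_+=\frac{\boldsymbol x(S)}c-\tau|S|\le m\Big(\int_0^1\frac{(u-\tau)_+}{u}\,du+\eta\Big).\tag{9}$$
By convexity, there is a measure $\nu$ on $[0,1)$, of mass at most $\Lambda$, such that $\varphi(u)=\int(u-\tau)_+\,d\nu(\tau)$ for $u\le1$. For $u>1$, this integral is at least $\varphi(u)$. Integrating Eq. (9) against $\nu$ proves the lemma. □

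The profile that matches Lemma 1 has two slopes:
$$\varphi^*(u)=\frac{\gamma u+(1-\gamma)(u-\kappa)_+}{r},\qquad0\le u\le1.\tag{10}$$
Its slopes lie in $[\gamma/r,1/r]$. By Eq. (2), $\varphi^*(1)=1$ and
$$I(\varphi^*)=\frac{\gamma+(1-\gamma)(1-\kappa-r\kappa)}r=\frac{1-(1-r)(1+r)}r=r.\tag{11}$$

To hide the optimal items, fix $\delta\in(0,1/2)$ and let
$$Z=\alpha^{-1}\ln(1/\delta),\qquad C=\lceil5Z/\delta\rceil,\qquad m=\lfloor n/C\rfloor.$$
Let $O\subseteq V$ have size $m$. For $\boldsymbol z\in[0,1]^V$, write $A=\boldsymbol z(V\setminus O)/m$ and $B=\boldsymbol z(O)/m\le1$. For $a\in\{\alpha,1\}$, define
$$\omega_a(B)=\begin{cases}e^{-aB},&B\le\delta,\\e^{-a\delta}(1+\delta-B),&B\ge\delta,\end{cases}$$
$$H_{a,O}(\boldsymbol z)=\min\{1-\delta,\ 1-e^{-aA}\omega_a(B)\},\qquad H_a(\boldsymbol z)=\min\{1-\delta,\ 1-e^{-a|\boldsymbol z|/m}\}.$$

**Lemma 6.** *(a) $H_{a,O}$ is nondecreasing and Lipschitz, with $H_{a,O}(\mathbf 0)=0$ and $H_{a,O}(\mathbf 1_O)=1-\delta$. If $\boldsymbol z\le\boldsymbol z'$ and $z_i'<1$, its right partial derivatives satisfy $\partial_iH_{a,O}(\boldsymbol z)\ge a\,\partial_iH_{a,O}(\boldsymbol z')$.*

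*(b) For fixed $\boldsymbol z$ and uniformly random $O$, we have $\Pr[H_{a,O}(\boldsymbol z)\ne H_a(\boldsymbol z)]\le2^{-\delta m}$.*

*Proof.* (a) The two values follow from $\omega_a(0)=1$ and $\omega_a(1)\le\delta$. Consider the function before truncation at $1-\delta$. For $i\notin O$, its right derivative is $(a/m)e^{-aA}\omega_a(B)$, which is positive and nonincreasing in $\boldsymbol z$. For $i\in O$, its right derivative is the positive nonincreasing function $e^{-aA-a\min\{B,\delta\}}/m$, multiplied by $a$ if $B<\delta$ and by $1$ otherwise. The claimed inequality holds in both cases. Truncation multiplies the right derivative by the indicator that the value is below $1-\delta$. This indicator is nonincreasing, so the inequality is preserved.

(b) We have $\omega_a(B)\le e^{-aB}$, because $1-u\le e^{-au}$ for $u\ge0$. Thus both functions equal $1-\delta$ when $|\boldsymbol z|\ge Zm$. Otherwise, they can differ only if $\boldsymbol z(O)>\delta m$, while $\mathbb E[\boldsymbol z(O)]=|\boldsymbol z|m/n\le\delta m/5$.

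Exponential moments for sampling without replacement are at most those for sampling with replacement (Hoeffding 1963, Theorem 4). Since $4^u\le1+3u$ on $[0,1]$, we get $\mathbb E[4^{\boldsymbol z(O)}]\le e^{3\delta m/5}\le2^{\delta m}$. Markov's inequality completes the proof. □

**Theorem 2.** *Fix $0<\beta\le\alpha\le1$ and $\epsilon>0$. There is $\zeta>0$ such that the following holds for all large $n$. For every randomized algorithm making at most $2^{\zeta n}$ value, rank and membership queries, there is an instance of Definition 2 with $f\in\mathcal F(\alpha,\beta)$ and $k\le n^3$ on which its expected value is at most*
$$\big(1-e^{-\lambda(\alpha,\beta)}+\epsilon\big)\cdot OPT.$$
*An infeasible output is counted as having value zero.*

*Proof.* **[Part I: the constraint]** Let $c=n^2$ and
$$\rho_O(S)=\Big\lfloor\frac{cm}{1-\delta}H_{1,O}(\mathbf 1_S)\Big\rfloor+|S|(2n-|S|).$$
By Lemma 6(a), the map $S\mapsto H_{1,O}(\mathbf 1_S)$ is monotone and submodular. For distinct $i,j\notin S$, consider
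$$\rho_O(S\cup\{i\})+\rho_O(S\cup\{j\})-\rho_O(S\cup\{i,j\})-\rho_O(S).$$
Rounding lowers this expression by less than $2$, and the quadratic term raises it by exactly $2$. So $\rho_O$ is submodular. It is also monotone, with $\rho_O(\emptyset)=0$. Its total rank is $k=c(m+1)\le n^3$, which does not depend on $O$.

For $S\subseteq O$, the value $H_{1,O}(\mathbf 1_S)$ is a concave function of $|S|$. It is therefore at least $(1-\delta)|S|/m$, and so $\rho_O(S)\ge c|S|$. By monotonicity of $\rho_O$, the vector $c\mathbf 1_O$ is feasible.

**[Part II: the objective]** Let $\boldsymbol z(\boldsymbol x)$ have entries $\varphi^*(x_i/c)$, and put $f_O(\boldsymbol x)=H_{\alpha,O}(\boldsymbol z(\boldsymbol x))$. This function is monotone, and $OPT=f_O(c\mathbf 1_O)=1-\delta$.

Let $D(j)=\varphi^*((j+1)/c)-\varphi^*(j/c)$. If $x_i\ge c$, then $\Delta_if_O(\boldsymbol x)=0$. If $x_i<c$, then $D(x_i)\in[\gamma/(rc),1/(rc)]$ and
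$$\Delta_if_O(\boldsymbol x)=D(x_i)\int_0^1\partial_iH_{\alpha,O}\big((1-u)\boldsymbol z(\boldsymbol x)+u\boldsymbol z(\boldsymbol x+\boldsymbol\chi_i)\big)\,du.$$
Let $\boldsymbol x\le\boldsymbol y$ with $y_i<c$. By Lemma 6(a), the integral for $\boldsymbol x$ is at least $\alpha$ times the integral for $\boldsymbol y$. Also $D(x_i)\ge\gamma D(y_i)$, and $D(x_i)=D(y_i)$ when $x_i=y_i$. Since $\alpha\gamma=\beta$, we conclude that $f_O\in\mathcal F(\alpha,\beta)$.

**[Part III: indistinguishability]** Define $f_0$ and $\rho_0$ by the same formulas, with $H_a$ in place of $H_{a,O}$. They do not depend on $O$. With $\eta=2\delta+1/m$, we have
$$\rho_0(S)\le cm\big(1-e^{-|S|/m}+\eta\big)\quad\text{for all }S.\tag{12}$$

A membership query can be answered by minimizing $\rho(S)-\boldsymbol x(S)$, which takes $\mathrm{poly}(n)$ rank queries (Schrijver 2000). So we may assume that the algorithm makes only value and rank queries, and that it stops after at most $Q=2^{\zeta n}\mathrm{poly}(n)$ of them on any sequence of answers.

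Fix its random bits and run it with the answers of $(f_0,\rho_0)$. Let $\boldsymbol x$ be its output. Append to its queries the value of $\boldsymbol x$ and the ranks of the nonempty level sets of $\boldsymbol x$. This list does not depend on $O$. Now choose $O$ uniformly at random. By Lemma 6(b), the pair $(f_O,\rho_O)$ gives the same answers on the whole list, except with probability at most $(Q+n+1)2^{-\delta m}$. For $\zeta=\delta/(2C)$, this probability is $o(1)$.

When the answers agree, the algorithm also outputs $\boldsymbol x$ on $(f_O,\rho_O)$. If $\boldsymbol x$ is feasible, its level sets satisfy $\boldsymbol x(S)\le\rho_O(S)=\rho_0(S)$. Lemma 5 and Eqs. (11) and (12) then give
$$|\boldsymbol z(\boldsymbol x)|/m\le r+\eta/r.\tag{13}$$
Consequently,
$$f_O(\boldsymbol x)=f_0(\boldsymbol x)\le1-e^{-\alpha(r+\eta/r)}\le1-e^{-\lambda}+\eta/r.$$
Averaging over $O$ and the random bits, some $O$ gives an expected ratio of at most $(1-e^{-\lambda}+\eta/r)/(1-\delta)+o(1)$. Taking $\delta$ small and then $n$ large proves the theorem. □

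**Remark 2.** *We have $1/(1-e^{-\lambda})=\frac12+\frac12\coth(\lambda/2)>1/\lambda+1/2$. Thus the infimum of the factors achievable on $\mathcal F(\alpha,\beta)$ with polynomially many queries lies in*
$$\big[\,1/\lambda+1/2,\ \ 1/\lambda+1\,\big].$$
*Letting $\alpha=1$ and $\beta\to0$ shows that monotone submodular objectives admit no constant ratio under polymatroid constraints. Hence the guarantees for a size constraint that do not depend on $\beta$ (Soma et al. 2014; Qian et al. 2018) cannot be extended to this setting.*

### Applications of the Two Bounds

We first consider separable objectives $f(\boldsymbol x)=\sum_i\phi_i(x_i)$, with $\phi_i(0)=0$. They have $\alpha_f=1$, and for them the gap closes.

**Theorem 3.** *Fix $\beta\in(0,1]$ and let $\lambda=\lambda(1,\beta)$. For monotone separable objectives with $\beta_f\ge\beta$, BTG has ratio at least $\lambda/((1+\epsilon)^2(1+5\epsilon))$. For every fixed $\epsilon'>0$, achieving the ratio $\lambda+\epsilon'$ requires $2^{\Omega(n)}$ queries.*

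*Proof.* For the lower bound, use the constraint $\rho_O$ with $\alpha=1$, and the objective $|\boldsymbol z(\boldsymbol x)|/m$. This objective is separable, has DR-submodularity ratio at least $\beta$, and has $OPT\ge1$. The argument leading to Eq. (13) gives the claim.

For the guarantee, fix $i$ and write $\phi=\phi_i$, $X=x_i^*$ and $a=\min\{\hat x_i,X\}$. For $\ell\le\hat x_i$, let $\pi_\ell$ be the threshold at which the $\ell$-th copy of $i$ was added. We first show by induction that
$$\phi(\ell)\le(1+\epsilon)^2(\pi_1+\dots+\pi_\ell).\tag{14}$$
If the $\ell$-th copy was added in round $0$, then $\phi(\ell)\le\theta_0=\pi_\ell$. If it was added in round $s\ge1$, then Eq. (5) for round $s-1$ gives
$$\phi(\ell)-\phi(w_i)\le(1+\epsilon)^2\theta_s(\ell-w_i)$$
for some $w_i<\ell$. All of $\pi_{w_i+1},\dots,\pi_\ell$ are at least $\theta_s$, so Eq. (14) follows from the case $w_i$.

Set $h_i(u)=\pi_{\lceil u\rceil}$ on $(0,a]$. If $a=X$, Eq. (14) and $\lambda\le1$ already give
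$$(1+\epsilon)^2\int_0^Xh_i\ge\lambda\,\phi(X).\tag{15}$$

If $a<X$, let $M$ be the largest increment of $\phi$ between $a$ and $X$. Every increment below $a$ is at least $\beta M$. Put
$$g=\beta Ma+\phi(X)-\phi(a).$$
Then $g\le\phi(X)$ and $MX-g\ge(1-\beta)Ma$. Let $h$ be the function in Eq. (3), with $\alpha=1$, and set $h_i=h$ on $(a,X]$. The second inequality shows that $h=\beta M$ on $(0,a]$. Eq. (14) and Lemma 1 therefore give
$$(1+\epsilon)^2\int_0^Xh_i\ge\phi(a)-\beta Ma+\int_0^Xh\ge\big(\phi(a)-\beta Ma\big)+\lambda g\ge\lambda\,\phi(X).$$
So Eq. (15) holds in this case too. Moreover, $h(X)=\max\{\beta M,g/X\}\le\phi(X)\le\theta_0$. Thus $h_i\le\theta_0$ in both cases.

Now let $(i,t)$ be open after round $s$, with $\boldsymbol w$ and $\ell$ as in Lemma 3. We check that $h_i\le(1+\epsilon)\theta_s$ on $(x_i^s,\ell]$. At points $u\le a$, this holds because the corresponding copies were added after round $s$. If $\ell>a$, then $a=\hat x_i\ge x_i^s$, and Eq. (4) gives $\beta M\le\theta_s$. Together with Eq. (5), this yields
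$$\begin{aligned}g-M(X-\ell)&\le\beta Ma+\phi(\ell)-\phi(a)\\&\le\beta Mw_i+\phi(\ell)-\phi(w_i)\le(1+\epsilon)\theta_s\ell.\end{aligned}$$
Hence $h(\ell)\le(1+\epsilon)\theta_s$, which covers the points $u>a$. Summing Eq. (15) over $i$ and applying Lemma 4 completes the proof. □

We now turn to budget allocation. A response curve has *degree $d$* if $\phi_i(j)=\psi_i(j^d)$ up to the capacity, for some concave nondecreasing $\psi_i$. The S-shaped curves $j^d/(b+j^d)$ and $1-e^{-bj^d}$, with $b>0$, are examples. For $d>1$, such curves can make $\beta_f$ arbitrarily small, but Lemma 4 still applies.

For hardness, we use the following result of Feige (1998), in the form given by Feige, Lovász, and Tetali (2004).

**Lemma 7.** *Fix $c_0,\eta>0$. Given an integer $m$ and sets $T_1,\dots,T_n\subseteq T$, each of size $c=|T|/m$, it is NP-hard to distinguish between two cases.*

- *Yes: some $m$ of the sets partition $T$.*
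- *No: for every $j\le c_0m$, any $j$ of the sets cover at most $(1-(1-1/m)^j+\eta)|T|$ elements.*

Instances with bounded $m$ can be decided by enumeration, so we may assume that $m$ exceeds any constant. Also $e^{-j/m}-(1-1/m)^j\le1/m$ for all $j$. Taking $c_0=\ln(1/\eta)$ and rescaling $\eta$, we may thus assume that in the No case
$$\Big|\bigcup_{i\in S}T_i\Big|\le cm\big(1-e^{-|S|/m}+\eta\big)\quad\text{for all }S\subseteq V.\tag{16}$$

**Theorem 4.** *Consider the problem in Definition 3 under one of two restrictions.*

1. *$\beta_f\ge\beta$ for a fixed rational $\beta\in(0,1]$. Put $\mu=\lambda(1,\beta)$.*
2. *All response curves have degree $d$ for a fixed integer $d\ge1$. Put $\mu=1/d$.*

*In both cases, BTG has factor at most $1+(1+5\epsilon)/\mu$. For every fixed $\epsilon'>0$, achieving the ratio $1-e^{-\mu}+\epsilon'$ is NP-hard.*

*Proof.* For $\ell\ge w_i$, Eq. (1) gives
$$f(\boldsymbol w\vee\ell\boldsymbol\chi_i)-f(\boldsymbol w)=W_i(\boldsymbol w)\big(\phi_i(\ell)-\phi_i(w_i)\big),\tag{17}$$
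where $W_i(\boldsymbol w)=\sum_{v\in T_i}\prod_{j\ne i:\,v\in T_j}(1-\phi_j(w_j))$ is nonincreasing in $\boldsymbol w$. Hence $\alpha_f=1$, and the guarantee in case 1 is Theorem 1.

In case 2, follow the proof of Theorem 1, but take $h_i(u)=g_iu^{d-1}/X^d$ when $X=x_i^*>\hat x_i$. For $\boldsymbol w\le\hat{\boldsymbol x}$ and $w_i<\ell\le X$, Eq. (17) and the concavity of $\psi_i$ give
$$f(\boldsymbol w\vee\ell\boldsymbol\chi_i)-f(\boldsymbol w)\ge W_i(\boldsymbol y^{i-1})\,\frac{\ell^d-w_i^d}{X^d-w_i^d}\,\big(\phi_i(X)-\phi_i(w_i)\big)\ge g_i\frac{(\ell-w_i)^d}{X^d}.$$
So the average gain of this block is at least $h_i(\ell-w_i)$. Taking $\boldsymbol w=\mathbf 0$ and $\ell=X$ shows that $h_i\le\theta_0$. If $(i,t)$ is open after round $s$, Eq. (5) shows that $h_i\le(1+\epsilon)\theta_s$ on $(0,t]$. Since $\int_0^Xh_i=g_i/d$, Lemma 4 and Eq. (6) give the guarantee.

For hardness, fix $\eta>0$ and choose a profile $\varphi$ as follows. In case 1, take Eq. (10) with $\alpha=1$, move the breakpoint $\kappa$ to a sufficiently close rational number, and rescale so that $\varphi(1)=1$. In case 2, take $\varphi(u)=u^d$ on $[0,1]$. In both cases, $\varphi$ is rational at rational points and $I(\varphi)\le\mu+\eta$. Its Lipschitz constant $\Lambda$ is at most $1/\beta$ or $d$, respectively.

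Given an instance of Lemma 7, let channel $i$ have customers $T_i$, slots $E_i=T_i$, and response curve $\phi_i(j)=\varphi(j/c)$. The instance has polynomial size. In case 1, Eq. (17) shows that $\beta_f\ge\beta$. In case 2, the curves have degree $d$.

In the Yes case, spending $c$ on each set of the partition is feasible and has value $|T|$.

In the No case, Eq. (16) and Lemma 5 show that every feasible $\boldsymbol x$ satisfies $\sum_i\phi_i(x_i)\le m(\mu+(\Lambda+1)\eta)$. Let $S$ contain each $i$ independently with probability $\phi_i(x_i)$. By Eq. (16) and Jensen's inequality,
$$f(\boldsymbol x)=\mathbb E\Big|\bigcup_{i\in S}T_i\Big|\le|T|\big(1-e^{-\mathbb E|S|/m}+\eta\big)\le|T|\big(1-e^{-\mu}+(\Lambda+2)\eta\big).$$
Taking $\eta$ small proves the theorem. □

## Conclusion

For monotone multiset selection under a polymatroid constraint, the best ratio achievable with polynomially many queries is of order $\sqrt{\alpha\beta}$. Both ratios of Qian et al. (2018) are therefore needed to describe the problem. We determined the optimal factor to within an additive $1/2$, and exactly for separable objectives, using one algorithm that needs no knowledge of the ratios. The exact threshold for general objectives with $\beta<\alpha$ remains open.
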